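# A Dimension-Dependent Limit on Heterogeneous Treatment Effect Estimation based on Stationary Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partially linear nonparametric Bayes model places independent Gaussian process priors on the conditional average treatment effect (CATE) and on the baseline outcome. This study asks how accurate its posterior can be made by the best choice of covariance functions. Let $\alpha$ and $\beta$ be the Hölder smoothness of the propensity score and the baseline. We prove that with $d\ge2$ covariates, the posterior of the CATE cannot contract polynomially faster than $n^{-(\alpha+\beta)/d}$. The bound holds for every Gaussian prior on the CATE and for a broad class of stationary baseline kernels, including Gaussian and Matérn kernels with any length scale and any polynomially bounded amplitude. In the low-smoothness regime this exponent is attained, and it is strictly smaller than the known minimax exponent. Two further results locate the cause. With one covariate, a Matérn prior reaches the minimax exponent. In every dimension, a nonstationary Gaussian prior is polynomially faster than the bound.

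## I. Introduction

In an observational study, the covariates that affect the outcome usually affect the treatment as well. Estimating the conditional average treatment effect (CATE) therefore requires separating the effect from a baseline function of the covariates. This is difficult when the baseline and the treatment assignment are rough.

Horii [1] proposed a partially linear model in which the CATE and the baseline have independent Gaussian process priors. Its posterior is available in closed form, requires no model for the propensity score, and is consistent [1], [2]. The user supplies two covariance functions, typically stationary kernels with an amplitude and a length scale.

This study asks whether anything is lost by using such kernels when they are tuned as well as possible. Slow convergence under a particular prior does not answer the question, since different hyperparameters might repair it. We need a bound that covers all choices, including amplitudes so large that the baseline nearly interpolates the data.

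The answer depends on the number of covariates. With one covariate, a Matérn prior reaches the minimax exponent of Kennedy et al. [3] at every smoothness level. With two or more, no kernel of the usual stationary type reaches it in the low-smoothness regime, whatever Gaussian prior is placed on the CATE. We determine the best exponent that these kernels allow, and we show that a nonstationary Gaussian prior exceeds it.

Section II defines the estimand, and Section III describes the model and the kernels. Section IV derives the posterior and an inequality that eliminates the prior on the CATE. Section V states the theorems, and Section VI relates them to earlier work. Section VII gives examples, and Section VIII concludes.

## II. Potential Outcomes Model and Treatment Effects

Let $T\in\{0,1\}$ be the treatment, $X\in\mathbb R^d$ the covariates, and $Y^{(0)},Y^{(1)}$ the potential outcomes. We observe $Y=Y^{(T)}$ and assume that $T$ is independent of $(Y^{(0)},Y^{(1)})$ given $X$. The CATE, the baseline and the propensity score are
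$$\theta_0(x)=\mathrm E[Y^{(1)}-Y^{(0)}\mid X=x],\qquad f_0(x)=\mathrm E[Y^{(0)}\mid X=x],\qquad \pi(x)=\Pr(T=1\mid X=x).$$

Suppose that $\pi,f_0,\theta_0$ have smoothness $\alpha,\beta,\gamma>0$, and put $\sigma=\alpha+\beta$. All rates in this paper have exponents in the family
$$\rho_D=\frac{D+1}{2+d/\gamma+Dd/\sigma}\quad(D=0,1,\dots),\qquad \rho_\infty=\frac{\sigma}{d}.$$
Here $\rho_0=\gamma/(2\gamma+d)$ is the ordinary regression exponent. The *low-smoothness regime* is
$$\sigma<\frac{d\gamma}{2\gamma+d},\tag{1}$$
and in it $\rho_0>\rho_1>\dots>\rho_\infty$.

The known minimax exponent for the CATE is $\min(\rho_0,\rho_1)$, under suitable conditions on the covariate distribution [3]–[5]. The lower bounds in those papers use binary outcomes. We use their exponent as a benchmark, and none of our theorems depends on them.

## III. Partially Linear Model

The data $\mathcal D_n=(X_i,T_i,Y_i)_{i\le n}$ are i.i.d. and satisfy
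$$Y_i=\theta_0(X_i)T_i+f_0(X_i)+\varepsilon_i,$$
where $\varepsilon_i\sim\mathcal N(0,1)$ is independent of $(X_i,T_i)$. As in [1], the priors
$$\theta\sim\mathcal{GP}(0,C_\theta),\qquad f\sim\mathcal{GP}(0,C_f)$$
are independent. Both kernels may depend on $n$ and on $\alpha,\beta,\gamma$.

We are mainly interested in stationary baseline kernels
$$C_f(x,x')=c_0+\int e^{\mathrm i\omega^\top(x-x')}S(\omega)\,d\omega,\qquad c_0\ge0,\quad S\ge0.\tag{2}$$
We write $k_\nu$ for the Matérn correlation function, whose spectral density is proportional to $(1+|\omega|^2)^{-\nu-d/2}$. Its reproducing kernel Hilbert space (RKHS) on a cube is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm [6].

## IV. Derivation of the Posterior Distribution

We identify a function with its vector of values at $X_1,\dots,X_n$ where needed, and $|\cdot|$ is the Euclidean norm. Let $\Phi$ and $\Psi$ be the Gram matrices of $C_\theta$ and $C_f$, and let $\|\cdot\|_\theta$ and $\|\cdot\|_f$ be their RKHS norms. Put $t=(T_i)_i$, $\mathbf T=\operatorname{diag}(t)$, $\mathbf y=(Y_i)_i$ and
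$$W=(I+\Psi)^{-1}.$$
We write $\langle y,y'\rangle_W=y^\top Wy'$. The usual kernel ridge identity is
$$\|y\|_W^2=\min_g\Big\{\sum_i(y_i-g(X_i))^2+\|g\|_f^2\Big\}.\tag{3}$$

Integrating out $f$ gives $\mathbf y\mid\theta\sim\mathcal N(\mathbf T\theta,W^{-1})$. The posterior of $\theta$ is therefore Gaussian, and its mean minimizes $\|\mathbf y-\mathbf Tu\|_W^2+\|u\|_\theta^2$. Its variance at $x$ is $\sup_u u(x)^2/F(u)$, where
$$F(u)=\|\mathbf Tu\|_W^2+\|u\|_\theta^2.$$
At the sample points the posterior is $\mathcal N(L\mathbf y,M)$, with
$$M=\Phi^{1/2}(I+\Phi^{1/2}\mathbf TW\mathbf T\Phi^{1/2})^{-1}\Phi^{1/2},\qquad L=M\mathbf TW.$$

An accurate estimator should recover a constant effect, so that $Lt\approx\mathbf 1$. It should also ignore a confounding vector $z$, so that $Lz\approx0$. The next lemma limits how well both can hold, in terms that do not involve $\Phi$.

**Lemma 1.** *For every positive semidefinite $\Phi$ and every $z\in\mathbb R^n$,*
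$$|z^\top Wt|\le |Wz|\,|Lt-\mathbf 1|+\big(|Wz|\,|Lz|\;t^\top Wt\big)^{1/2}.$$

*Proof.* Let $H=W\mathbf TL$ and $U=W^{1/2}\mathbf T\Phi^{1/2}$. Then $W^{-1/2}HW^{-1/2}=U(I+U^\top U)^{-1}U^\top$, so $0\preceq H\preceq W$. We have
$$z^\top Wt=z^\top W\mathbf T(\mathbf 1-Lt)+z^\top Ht.$$
The Cauchy–Schwarz inequality gives $(z^\top Ht)^2\le(z^\top Hz)(t^\top Wt)$ and $z^\top Hz\le|Wz|\,|Lz|$. ∎

## V. Theoretical Analysis

Let $B(R)$ be the ball of radius $R$ about the origin, and fix $A\ge1$. We use the following assumptions.

- **(C)** $X$ is uniform on $[0,\ell]^d$, where $0<\ell\le1$.
- **(T)** The functions $\pi,f_0,\theta_0$ lie in the unit Hölder balls on $\mathbb R^d$ of orders $\alpha,\beta,\gamma$, and $1/4\le\pi\le3/4$.
- **(K)** The kernel $C_f$ has the form (2), and $C_f(x,x)\le n^A$. For every $s>0$ there is $R\ge0$ such that $B(R)\subset\{S>s\}\subset B(AR)$, up to null sets.
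- **(M)** $C_f(x,x')=\tau k_\nu(\lambda(x-x'))$, where $\nu>0$ is fixed, $0<\tau\le n^A$ and $\lambda>0$.

The condition on $S$ in (K) holds whenever $S$ is radially nonincreasing. It covers the isotropic Gaussian, Matérn, rational quadratic and powered exponential kernels at all length scales, together with their sums and products. It also permits anisotropy with a bounded axis ratio. In particular, (M) implies (K).

Let $\mathcal P_\ell$ be the set of laws satisfying (C) and (T). We measure error by
$$\|u\|_n^2=\frac1n\sum_iu(X_i)^2,\qquad \|u\|_2^2=\mathrm E[u(X)^2].$$
Our main result is the following.

**Theorem 1.** *Let $d\ge2$ and $\epsilon>0$. There are $c>0$ and probability distributions $\Lambda_{n,\ell}$ on $\mathcal P_\ell$, not depending on the priors, such that the following holds for all sufficiently large $n$. For every $C_f$ satisfying (K) there is $\ell\in[n^{-\epsilon},1]$ such that, for every $C_\theta$,*
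$$\int\mathrm E_P\,\Pi\big(\|\theta-\theta_0\|_n\le n^{-\sigma/d-\epsilon}\mid\mathcal D_n\big)\,\Lambda_{n,\ell}(dP)\le n^{-c}.\tag{4}$$
*Under (M), the same statement holds with $\ell=1$, where the constants and $\Lambda_{n,1}$ may also depend on $\nu$.*

*Proof.* See Appendix A.

The kernel $C_\theta$ need not be stationary or smooth, and it may depend on $(X_i,T_i)_{i\le n}$. The laws in the support of $\Lambda_{n,\ell}$ have a constant treatment effect, so greater smoothness of the CATE does not help.

The bound extends to data-driven tuning and to the error at new covariate values.

**Corollary 1.** *Let $d\ge2$ and $\epsilon>0$.*

*(a) Let $\Pi_1,\dots,\Pi_{J_n}$ be priors satisfying (M), where $J_n=n^{o(1)}$. There are $P_n\in\mathcal P_1$ such that*
$$\mathrm E_{P_n}\max_j\Pi_j\big(\|\theta-\theta_0\|_n\le n^{-\sigma/d-\epsilon}\mid\mathcal D_n\big)\to0.$$

*(b) Fix an integer $q>d/2$. Theorem 1 also holds with $\|\cdot\|_2$ in place of $\|\cdot\|_n$, for priors satisfying $\mathrm E_\Pi\|\theta\|_{H^q([0,1]^d)}^2\le n^{2(q-\sigma)/d-2}$.*

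*Proof.* See Appendix A.

Part (a) covers marginal likelihood maximization, cross-validation and any hyperprior on a dyadic grid of amplitudes and length scales with polynomial range. Part (b) covers, for example, a Gaussian kernel $C_\theta$ with polynomial amplitude and length scale at least $n^{-1/d+c'}$ for some $c'>0$.

We next show that Theorem 1 is sharp and that its two main restrictions are needed. A sequence of priors *attains the exponent* $\rho$ if, for every $\epsilon>0$ and every sequence $\ell_n=n^{-o(1)}$,
$$\sup_{P\in\mathcal P_{\ell_n}}\mathrm E_P\,\Pi\big(\|\theta-\theta_0\|_n+\|\theta-\theta_0\|_2>n^{-\rho+\epsilon}\mid\mathcal D_n\big)\to0.$$

**Theorem 2.** *The following statements hold with deterministic kernels of polynomially bounded amplitude, where $C_\theta$ is a Matérn kernel.*

*(a) In every dimension, a Matérn baseline prior attains $\min(\rho_0,\rho_\infty)$.*

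*(b) If $d=1$ and (1) holds, a Matérn baseline prior attains $\rho_1$.*

*(c) Suppose that (1) holds. Let $m$ be an integer with $m\ge\beta$ and $m(1-\sigma/\gamma)\ge\alpha$, and put $D=\binom{m-1+d}{d}$. A Gaussian baseline prior on piecewise polynomials of degree less than $m$ attains $\rho_D$.*

*Proof.* See Appendix B.

Suppose that $d\ge2$ and (1) holds. Letting $\epsilon$ tend slowly to zero in Theorem 1 and using part (a), we find that **the best exponent attainable under (K), for all large $A$, is exactly $(\alpha+\beta)/d$.**

Condition (1) implies $\sigma<\gamma$, so an integer $m$ as in (c) always exists. A nonstationary Gaussian prior is thus polynomially faster throughout this regime. When $m=1$ is allowed, it attains $\rho_1$.

## VI. Related Works

The model and its posterior consistency are due to Horii [1] and Horii and Chikahara [2]. The exponent $\rho_1$ is due to Kennedy et al. [3]. Hou and Li [4] established it under a uniform design and also treated rough designs, while Liu and Neykov [5] treated global losses. These works bound the risk of all estimators. Theorem 1 gives a polynomially larger lower bound for the kernels ordinarily used in this model.

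Bias from smoothing the nuisance function was identified for partial splines by Rice [7] and discussed for Bayesian causal inference by Hahn et al. [8]. Undersmoothing is a standard remedy. Donald and Newey [9] obtained a bias of product form for series estimators, and Kennedy [10] obtained the exponent in Theorem 2(a) with a local polynomial estimator. Kim [11] obtained oracle rates with undersmoothed kernel regression when the outcome functions lie in the RKHS. Theorem 1 shows how far undersmoothing a stationary prior can go.

Robins et al. [12] and Gao and Han [13] obtained fast rates from unusually close pairs of observations, and Hou and Li [4] use contrasts that cancel polynomials. Parts (b) and (c) of Theorem 2 reproduce these ideas within an ordinary posterior. The random bumps in our lower bound follow Robins et al. [14]. However, our argument cannot rest on statistical indistinguishability, since faster estimators exist.

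Castillo [15] proved lower bounds for a given Gaussian prior through its concentration function. Giordano et al. [16] and Agapiou and Wang [17] proved bounds for all Gaussian priors in other problems, using the linearity of the posterior mean. Linearity cannot explain Theorem 1, because the posterior mean in Theorem 2(c) is also linear in the outcomes. To our knowledge, the separation between stationary and nonstationary priors for the CATE, and its dependence on dimension, are new.

## VII. Examples

The table lists exponents given by the theorems. They are not simulation results.

| $(d,\alpha,\beta,\gamma)$ | Benchmark $\rho_1$ | Kernels satisfying (K) | Piecewise constant prior |
|---|---|---|---|
| $(1,\frac18,\frac18,1)$ | $2/7$ | $2/7$ attained | $2/7$ attained |
| $(2,\frac14,\frac14,2)$ | $2/7$ | best is $1/4$ | $2/7$ attained |
| $(10,\frac12,\frac12,5)$ | $1/7$ | best is $1/10$ | $1/7$ attained |

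The first two rows have the same ratios of smoothness to dimension, and hence the same benchmark. The stationary kernels nevertheless behave differently in them.

An informal calculation explains why. Beating $n^{-\sigma/d}$ calls for comparing individuals who are much closer than the typical spacing $n^{-1/d}$. Every stationary process satisfies
$$\operatorname{Var}\big(f(2x)-f(0)\big)\le4\operatorname{Var}\big(f(x)-f(0)\big).$$
Doubling the distance between two individuals thus divides the precision of their comparison by at most $4$, while it multiplies the number of available pairs by $2^d$. Close pairs can dominate only if $2^d<4$. The proof in Appendix A accounts for the fact that the posterior compares all observations jointly.

## VIII. Conclusion

We determined the best contraction exponent that the usual stationary kernels allow in the low-smoothness regime when $d\ge2$. It falls short of the minimax benchmark, and no Gaussian prior on the CATE repairs the loss. The loss disappears in one dimension, and a nonstationary baseline prior reduces or removes it in every dimension.

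Some questions remain. Our bounds identify exponents and leave factors $n^{o(1)}$ undetermined. For general kernels in (K), including the Gaussian kernel, the unfavorable design is uniform on a cube of side $n^{-o(1)}$ that depends on the kernel. We proved the unit-cube and data-driven versions only for Matérn kernels. Periodic kernels and unbounded anisotropy lie outside (K). Finally, the priors in Theorem 2 use the smoothness indices, and we have not studied adaptation to them.

## Appendix A. Proof of Theorem 1 and Corollary 1

In both appendices, $\delta=n^{-1/d}\log^2n$. We use the following standard form of local polynomial reproduction [6, Ch. 3].

**(R)** Suppose that every cube of side $\delta$ in $[0,1]^d$ meets a set $Z$, and fix $q$. Every $x\in[0,1]^d$ lies in a subcube of side $C\delta$ in which one can choose at most $C$ points $z_j\in Z$ and weights $|w_j|\le C$ so that $p(x)=\sum_jw_jp(z_j)$ for all polynomials $p$ of degree less than $q$.

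Indeed, a unisolvent set remains unisolvent, with bounded Lagrange polynomials, under small perturbations.

We first work with $\ell=1$ and rescale in Step 5. Fix $\eta\in(0,1/4)$ and define
$$h=\frac1{\lceil n^{1/d+\eta}\rceil},\qquad V(R)=1+\int_{|\omega|>R}S,\qquad v=V(n^{1/d+2\eta}),\qquad \kappa=\frac{V(n^{1/d-\eta})}{v}.$$
In Steps 1–4, the constants $c,C$ depend only on $d,A,\eta$, and $n$ is large.

Partition $[0,1]^d$ into cells $Q$ of side $h$. Fix a smooth function $0\le\phi\le1$, supported inside the unit cube and equal to $1$ on the central cube of side $1/2$. Let $\phi_Q$ be its rescaled copy on $Q$, and define the $n\times n$ matrix
$$K=\sum_Q\phi_Q\phi_Q^\top.$$

### Step 1. The covariates

Join two observations if their distance is at most $\sqrt d\,h$, and call the connected components *clusters*. Observations in the same cell belong to the same cluster. Put
$$\Delta_i=\prod_{j\ne i}\max\Big(1,\frac h{|X_i-X_j|}\Big)^2,\qquad k=\Big\lceil\frac{2}{d\eta}\Big\rceil.$$
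Let $\Omega$ be the event on which the following conditions hold.

1. Every subcube of side $\delta$ contains at least two observations.
2. Every cluster has at most $k$ observations.
3. At least $2^{-d-1}n$ observations are alone in their cell $Q$ and satisfy $\phi_Q(X_i)=1$.
4. $\sum_i\Delta_i\le n^{1+\eta}$.

We claim that $\Pr(\Omega^c)\le Cn^{-\eta}$. Condition 1 follows from a union bound over a grid. If condition 2 fails, some observation has $k$ others within distance $k\sqrt d\,h$. This has probability at most $Cn(nh^d)^k\le C/n$. For condition 3, the number of observations in the central cubes is binomial with mean $2^{-d}n$, while the expected number sharing a cell is at most $n^{1-d\eta}$.

For condition 4, all pairwise distances exceed $n^{-3/d}$ except with probability $C/n$. Since $d\ge2$,
$$\int_{n^{-3/d}\le|x|\le h}\frac{h^2}{|x|^2}\,dx\le Ch^d\log n.\tag{5}$$
Given $X_i$, the factors of $\Delta_i$ are independent. The expectation of $\Delta_i$ restricted to the event just described is therefore at most $(1+Ch^d\log n)^n\le C$. Markov's inequality proves the claim.

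Inequality (5) is the only place where $d\ge2$ is used.

### Step 2. The precision matrix

**Lemma 2.** *On $\Omega$, every kernel satisfying (K) obeys, for all $i$ and all $t\in\{0,1\}^n$,*
$$W_{ii}\ge\frac c{\kappa v},\qquad \operatorname{tr}W+t^\top Wt\le\frac{Cn^{1+\eta}}v,\qquad WKW\preceq\frac CvW.\tag{6}$$

*Proof.* We have $1/W_{ii}=\min\{w^\top(I+\Psi)w:w_i=1\}$. Fix an integer $q>A/\eta$. By (R), there is a vector $w$ with $w_i=1$ and $\sum_j|w_j|\le C$ that is supported within distance $C\delta$ of $X_i$ and annihilates polynomials of degree less than $q$. Taylor's theorem gives
$$\Big|\sum_jw_je^{\mathrm i\omega^\top X_j}\Big|\le C\min\{1,(\delta|\omega|)^q\}.$$
Splitting (2) at $|\omega|=n^{1/d-\eta}$, we obtain
$$w^\top(I+\Psi)w\le Cn^A(n^{-\eta}\log^2n)^{2q}+C\kappa v\le C\kappa v.$$
This proves the first bound.

For the other two, we compare $I+\Psi$ with a block diagonal matrix. Fix a smooth even probability density $\varphi$, supported in $B(1)$ and bounded below on $B(1/2)$. Put $\varphi_R=R^{-d}\varphi(\cdot/R)$, and let $G_R$ be the Gram matrix with spectral density $\varphi_R$.

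Let $R_s$ be the largest radius for which $B(R_s)\subset\{S>s\}$ up to a null set, and let $R_*=n^{1/d+2\eta}/A$. The identity $S=\int_0^\infty1\{S>s\}\,ds$ and (K) give
$$v-1\le C\int_{R_s>R_*}R_s^d\,ds,\qquad S\ge c\int_{R_s>R_*}R_s^d\varphi_{R_s}\,ds.$$
Hence $\Psi\succeq c(v-1)\int G_R\,\mu(dR)$ for some probability measure $\mu$ on $(R_*,\infty)$.

For $R>R_*$ we have $Rh\ge cn^\eta$. The Fourier transform of $\varphi$ decays faster than any power, so the entries of $G_R$ between different clusters are $O(n^{-A-2})$. Let $G$ be $\int G_R\,\mu(dR)$ with those entries set to zero. Since $0\preceq G\preceq kI$ and $v\le1+n^A$,
$$I+\Psi\succeq\tfrac12I+c(v-1)G\succeq c\,\Gamma,\qquad \Gamma:=I+vG.\tag{7}$$

Now let $w$ be supported on one cluster, and put $p(\omega)=\sum_jw_je^{\mathrm i\omega^\top X_j}$. The average of $|p|^2$ over $B(R/2)$ is at most $Cw^\top G_Rw$. We claim that, for $R>R_*$,
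$$w_i^2\le C\Delta_i\,w^\top G_Rw,\qquad \sup_{B(R/6)}|p|^2\le Cw^\top G_Rw.\tag{8}$$

For the first claim, take each $j\ne i$ in the cluster and choose $\omega_j$ parallel to $X_i-X_j$, with length $1/\max(h,|X_i-X_j|)$. The operator
$$p\mapsto p(\cdot+\omega_j)-e^{\mathrm i\omega_j^\top X_j}p$$
removes the $j$th term. It multiplies the $i$th term by a number of modulus at least $\frac12\min(1,|X_i-X_j|/h)$. Applying all these operators leaves one exponential, of modulus at least $c|w_i|\Delta_i^{-1/2}$. This exponential is a sum of at most $2^k$ translates of $p$, with coefficients of modulus one and shifts of length at most $k/h\le R/4$. Averaging its squared modulus over $B(R/4)$ proves the first claim.

The second claim is a Nikolskii-type inequality for exponential sums (cf. [18]), and we include the standard argument. The span of the exponentials is translation invariant and has dimension at most $k$. Take a basis that is orthonormal for the uniform probability measure on $B(R/6)$. The sum of its squared moduli is at most $k$ at some point $\omega_*\in B(R/6)$. Every element $\tilde p$ of the span thus satisfies
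$$|\tilde p(\omega_*)|^2\le k\operatorname*{avg}_{B(R/6)}|\tilde p|^2.$$
For $\omega\in B(R/6)$, apply this to $\tilde p=p(\cdot+\omega-\omega_*)$. The translated ball lies in $B(R/2)$, which proves (8).

Integrating the first inequality in (8) with respect to $\mu$ gives
$$(\Gamma^{-1})_{ii}=\sup_w\frac{w_i^2}{w^\top\Gamma w}\le\frac{C\Delta_i}v.$$
The blocks of $\Gamma^{-1}$ have size at most $k$, so $t^\top\Gamma^{-1}t\le k\operatorname{tr}\Gamma^{-1}$. Since $W\preceq C\Gamma^{-1}$ by (7), the second bound in (6) follows.

Finally, write $\phi_Q(x)=\int e^{\mathrm i\omega^\top x}\tilde\phi_Q(\omega)\,d\omega$. The integral of $|\tilde\phi_Q|$ is at most $C$, and its integral outside $B(R/6)$ is at most $Cn^{-A}$. The second inequality in (8) gives
$$(w^\top\phi_Q)^2=\Big|\int p\,\tilde\phi_Q\Big|^2\le Cw^\top G_Rw+Cn^{-2A}|w|^2.$$
Sum over the at most $k$ cells that meet the cluster, and integrate with respect to $\mu$. Since $K$ is block diagonal over clusters, we obtain $K\preceq C\Gamma/v\preceq CW^{-1}/v$. This proves the third bound. ∎

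### Step 3. The unfavorable distributions

Let $\xi_Q$ be uniform signs and let $\chi_1,\chi_2$ be uniform on $[0,1]$, all independent. For $0<a_1\le1/4$ and $0<a_2\le1$, put
$$\zeta=\sum_Q\xi_Q\phi_Q,\qquad \pi=\tfrac12+a_1\zeta,\qquad f_0=\chi_2a_2\zeta,\qquad\theta_0=\chi_1.\tag{9}$$
Probabilities now include this randomization. We condition on covariates in $\Omega$ and assume that $\kappa\le n^{1/4}$.

Given $t$, the signs remain independent. Their conditional means $\bar\xi_Q$ satisfy $|\bar\xi_Q|\le Ca_1$, because each log likelihood ratio is a sum of at most $k$ terms of order $a_1$. Define
$$z=\mathrm E[\zeta\mid t]=\sum_Q\bar\xi_Q\phi_Q.$$
The treatment vectors of different cells are independent, so the $\bar\xi_Q$ are independent and centered. Therefore $\mathrm E[zz^\top]\preceq Ca_1^2K$, and (6) gives
$$\mathrm E|Wz|^2\le Ca_1^2\operatorname{tr}(WKW)\le Ca_1^2n^{1+\eta}/v^2.\tag{10}$$

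Since $\mathrm E[t\mid\zeta]=\frac12\mathbf 1+a_1\zeta$,
$$\mathrm E[z^\top Wt]=\mathrm E[\zeta^\top Wt]=a_1\sum_Q\phi_Q^\top W\phi_Q\ge\frac{ca_1n}{\kappa v}.$$
Here every summand is nonnegative, and we kept only the cells in condition 3.

Resample the treatments in one cell $Q$, obtaining $t'$, $\bar\xi_Q'$ and $z'$. The change in $z^\top Wt$ is
$$(\bar\xi_Q-\bar\xi_Q')\phi_Q^\top Wt+(t-t')^\top Wz'.$$
The square of the second term is at most $k\sum_{X_i\in Q}(Wz')_i^2$, and $z'$ has the same law as $z$. The Efron–Stein inequality, (6) and (10) yield
$$\operatorname{Var}(z^\top Wt)\le Ca_1^2\,\mathrm E[t^\top WKWt]+C\,\mathrm E|Wz|^2\le Ca_1^2n^{1+\eta}/v^2.$$
By the Chebyshev and Markov inequalities, with probability at least $1-Cn^{-\eta}$,
$$z^\top Wt\ge\frac{ca_1n}{\kappa v},\qquad |Wz|\le\frac{a_1n^{1/2+\eta}}v.$$
Insert these bounds and (6) into Lemma 1. The factor $v$ cancels, and we obtain, for every $\Phi$,
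$$\max\big(|Lt-\mathbf 1|,\,|Lz|\big)\ge r:=c\,a_1\kappa^{-2}n^{1/2-2\eta}.\tag{11}$$

### Step 4. The posterior probability

At the sample points, the error of a posterior draw is
$$e=\chi_1(Lt-\mathbf 1)+\chi_2a_2L\zeta+L\varepsilon+g,\qquad g\sim\mathcal N(0,M).$$
Given the covariates and $t$, the variables $\chi_1,\chi_2,\zeta,\varepsilon,g$ are independent. Fix $t$ satisfying (11), and put $r'=a_2rn^{-\eta}$. We bound $\Pr(|e|\le r')$ in three cases, writing $\|L\|_{\mathrm F}$ for the Frobenius norm.

*Case 1: $|Lt-\mathbf 1|\ge r$.* With the other variables fixed, the values of $\chi_1$ for which $|e|\le r'$ form an interval of length at most $2r'/r\le2n^{-\eta}$.

*Case 2: $\|L\|_{\mathrm F}\ge rn^{-\eta/2}$.* By Anderson's inequality, the probability is at most $\Pr(|L\varepsilon|\le r')$. If $s_j$ are the singular values of $L$, this is at most
$$C\,\mathrm E\exp(-|L\varepsilon|^2/r'^2)=C\prod_j(1+2s_j^2/r'^2)^{-1/2}\le\frac{Cr'}{\|L\|_{\mathrm F}}\le Cn^{-\eta/2}.$$

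*Case 3: neither condition holds.* Then $|Lz|\ge r$. Since $\operatorname{Cov}(\zeta\mid t)\preceq K\preceq kI$, we have $\mathrm E[|L(\zeta-z)|^2\mid t]\le kr^2n^{-\eta}$. Thus $|L\zeta|\ge r/2$ except with probability $Cn^{-\eta}$. The argument of Case 1 now applies to $\chi_2$.

Averaging over (9) and the data, we conclude that
$$\mathrm E\,\Pi\big(\|\theta-\theta_0\|_n\le c\,a_1a_2\kappa^{-2}n^{-3\eta}\mid\mathcal D_n\big)\le Cn^{-\eta/2}.\tag{12}$$

### Step 5. The choice of scale

Transport (9) to $[0,\ell]^d$, taking $a_1=c(\ell h)^\alpha$ and $a_2=c(\ell h)^\beta$. For small $c$, assumption (T) holds. This defines $\Lambda_{n,\ell}$.

In unit-cube coordinates the baseline kernel is $C_f(\ell x,\ell x')$. It still satisfies (K), and its tail function is $R\mapsto V(R/\ell)$. With $\kappa$ computed for this kernel, the radius in (12) is at least
$$c\,\ell^\sigma\kappa^{-2}n^{-\sigma/d-(\sigma+3)\eta}.\tag{13}$$

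Under (M), take $\ell=1$. For $s\ge1$ we have $S(s\omega)\ge s^{-2\nu-d}S(\omega)$, and hence $V(sR)\ge s^{-2\nu}V(R)$. Therefore $\kappa\le n^{6\nu\eta}$ for all $\tau$ and $\lambda$. A small $\eta$ gives (4).

Under (K), consider $\ell_j=n^{-3\eta j}$ for $j=0,\dots,J-1$. The corresponding ratios are
$$\kappa_j=\frac{V(n^{1/d-\eta+3\eta j})}{V(n^{1/d-\eta+3\eta(j+1)})}.$$
Their product telescopes and is at most $1+n^A$. Some $j$ therefore has $\kappa_j\le2n^{A/J}$.

We may assume $\epsilon<1/4$. Choose $J\ge8A/\epsilon$, and then choose $\eta$ with $(3J+1)(\sigma+3)\eta\le\epsilon/4$. For large $n$ we have $\ell_j\ge n^{-\epsilon}$ and $\kappa_j\le n^{1/4}$, and (13) exceeds $n^{-\sigma/d-\epsilon}$. This proves Theorem 1. ∎

### Proof of Corollary 1

For (a), sum (4) over the $J_n$ priors, using the common distribution $\Lambda_{n,1}$.

For (b), let $m_q=\mathrm E_\Pi\|\theta\|_{H^q}^2$. Every $u$ in the RKHS satisfies $\|u\|_{H^q}^2\le m_q\|u\|_\theta^2$. The posterior mean has RKHS norm at most $|\mathbf y|$, and the posterior covariance is dominated by the prior covariance. The expected posterior second moment of $\|\theta\|_{H^q}$ is thus at most $Cnm_q$.

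Rescale $[0,\ell]^d$ to the unit cube, which does not increase the top-order seminorm $|\cdot|_{H^q}$. With probability $1-O(1/n)$, each cell of a grid of side of order $n^{-1/d}$ has at most $C\log n$ observations. The Sobolev inequality on these cells gives
$$\|u\|_n^2\le C\log n\,\big(\|u\|_2^2+n^{-2q/d}|u|_{H^q}^2\big).$$
Take $u=\theta-\theta_0$ and recall that $\theta_0$ is constant. The second term in parentheses has expectation $O(n^{-2\sigma/d-1})$. For $\epsilon<1/4$, Markov's inequality and Theorem 1 with $\epsilon/2$ finish the proof. Larger values of $\epsilon$ follow at once. ∎

## Appendix B. Proof of Theorem 2

We write $x\lessapprox y$ if $x\le n^{o(1)}y$, uniformly over $\mathcal P_{\ell_n}$ and over the functions and cubes involved.

### Step 1. The priors

For (a), put
$$h=n^{-1/d},\qquad b=n^{-1/(2\gamma+d)},\qquad N=n.$$
Choose an integer $m>\max(\alpha,\beta,d/2)$ with $(h/b)^m\le h^\alpha$. Take $C_f=h^{-2\nu}k_\nu$ with $\nu=m-d/2$.

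For (b) and (c), with $D=1$ in (b), put
$$h=n^{-\rho_D/\sigma},\qquad b=n^{-\rho_D/\gamma},\qquad N=n(nh^d)^D.$$
Then $nh^d$ is a negative power of $n$, and
$$b^\gamma=h^\sigma=(Nb^d)^{-1/2}=n^{-\rho_D}.\tag{14}$$

In (b), condition (1) reads $2\sigma<1-\sigma/\gamma$. We can therefore choose a real $m\in(0,1/2)$ with $m\ge\beta$ and $m(1-\sigma/\gamma)\ge\alpha$. Take $C_f=h^{-2\nu}k_\nu$ with $\nu=m+1/2$.

In (c), use a grid of cells of side $h$. On the cell with corner $x_Q$, let $f$ be a polynomial of degree less than $m$ in $(x-x_Q)/h$. All coefficients are independent $\mathcal N(0,n^{A'})$, where $A'$ is a large constant.

In all three cases $m\ge\max(\alpha,\beta)$ and $(h/b)^m\le h^\alpha$. For the CATE, take
$$C_\theta=(Nb^{2q})^{-1}k_{q-d/2},$$
where $q>m+\gamma+2d$ is an integer.

We rescale $[0,\ell_n]^d$ to the unit cube. This preserves (T), and it changes the Matérn RKHS norms and the cell side in (c) only by factors $n^{o(1)}$.

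Define
$$\|u\|_*^2=\|u\|_2^2+b^{2q}\|u\|_{H^q}^2.$$
Partition the unit cube into cubes $B$ of side of order $b$. Let $u_B$ be the largest value of $b^{|j|}|\partial^ju(x)|$ over $|j|\le m+1$ and points $x$ of the unit cube within distance $b$ of $B$. The scaled Sobolev inequality gives
$$\sum_Bb^du_B^2\le C\|u\|_*^2,\qquad\text{and hence}\qquad\|u\|_\infty^2\le Cb^{-d}\|u\|_*^2.\tag{15}$$

A function $g$ in the unit Hölder ball of order $s$ has a mollification $g_r$ at scale $r$ with $\|g-g_r\|_\infty\le Cr^s$ and $\|\partial^jg_r\|_\infty\le C(1+r^{s-|j|})$. We denote these mollifications of $\pi,f_0,\theta_0$ by $\pi_r,f_r,\theta_r$. In cases (a) and (c), Leibniz's rule gives, near $B$ and for $|j|\le m$,
$$|(\pi-\pi_h)u|+h^m|\partial^j(\pi_hu)|\le Ch^\alpha u_B,\qquad |f_0-f_h|+h^m|\partial^jf_h|\le Ch^\beta.\tag{16}$$

With probability tending to one, every cube of side $r$ contains $\lessapprox1+nr^d$ observations, and every subcube of side $\delta$ contains a control. These statements and the counts below follow from Chernoff and union bounds. To make counts in disjoint sets independent, one may replace $n$ by a Poisson sample size, at the cost of a factor $C\sqrt n$ in failure probabilities.

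### Step 2. Sufficient conditions

We will verify that, with probability tending to one, the following hold for all vectors $y$ and all $u\in H^q$:
$$\|y\|_W^2\lessapprox N\|y\|_\infty^2,\qquad\|f_0\|_W^2\lessapprox Nh^{2\beta},\qquad\|\pi u\|_W^2\lessapprox Nh^{2\alpha}\|u\|_*^2.\tag{17}$$
We will also find a set $\mathcal I$ of treated observations with two properties. Each cube $B'$ of a partition with side of order $b/\log n$ contains $\gtrapprox Nb^d$ of them, and every $g$ in the baseline RKHS satisfies
$$\sum_{i\in\mathcal I}g(X_i)^2\lessapprox\sum_{j:T_j=0}g(X_j)^2+\|g\|_f^2.\tag{18}$$

We first show that these facts imply the theorem. By (3) and (18), $\sum_{i\in\mathcal I}u(X_i)^2\lessapprox\|\mathbf Tu\|_W^2$. By (15),
$$\|u\|_2^2\le2\sum_{B'}|B'|\min_{B'}u^2+C(\log n)^{-2}\|u\|_*^2.$$
The sum is $\lessapprox N^{-1}\sum_{i\in\mathcal I}u(X_i)^2$. Adding $b^{2q}\|u\|_{H^q}^2$ to both sides and absorbing the last term gives
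$$N\|u\|_*^2\lessapprox F(u).\tag{19}$$

Let $\bar\theta$ be the posterior mean computed from the noiseless outcomes $\mathbf T\theta_0+f_0$, and put $u=\bar\theta-\theta_b$. The normal equations give
$$F(u)=\langle\mathbf Tu,\mathbf T(\theta_0-\theta_b)\rangle_W-\langle u,\theta_b\rangle_\theta+\langle\pi u,f_0\rangle_W+\langle(t-\pi)u,f_0\rangle_W.$$
The first two terms are $\lessapprox F(u)^{1/2}N^{1/2}b^\gamma$ in absolute value. The third is $\lessapprox Nh^\sigma\|u\|_*$ by (17).

The fourth term is the value at $u$ of the functional
$$\psi\mapsto\sum_i(T_i-\pi(X_i))(Wf_0)_i\,\psi(X_i).$$
Given the covariates, its summands are independent and centered. By (15) and $W\preceq I$, its squared dual norm for $\|\cdot\|_*$ has conditional expectation at most $Cb^{-d}|Wf_0|^2\le Cb^{-d}\|f_0\|_W^2$. With probability tending to one, the fourth term is therefore $\lessapprox(Nb^{-d})^{1/2}\|u\|_*$.

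Combining these bounds with (19), and using (15) for the empirical norm, we obtain
$$\|\bar\theta-\theta_0\|_n+\|\bar\theta-\theta_0\|_2\lessapprox b^\gamma+h^\sigma+(Nb^d)^{-1/2}.\tag{20}$$

By (15) and (19), the posterior variance at every $x$ is $\lessapprox(Nb^d)^{-1}$. Let $r_x$ represent evaluation at $x$ in the inner product associated with $F$. The noise in the posterior mean at $x$ is $\langle\mathbf Tr_x,\varepsilon\rangle_W$. Its variance is $|W\mathbf Tr_x|^2\le F(r_x)$, and $F(r_x)$ is the posterior variance. Markov's inequality thus extends (20) to a posterior draw, with probability tending to one. The choices in Step 1 give the stated exponents.

### Step 3. Verification for (a)

The first bound in (17) follows from $W\preceq I$. For the others, use $g=f_h$ and $g=\pi_hu$ in (3), and apply (15) and (16). Here $\|g\|_f^2\lessapprox nh^{2m}\|g\|_{H^m}^2$.

Let $\mathcal I$ contain all treated observations. Apply (R) to the controls, and let $J_i$ be the resulting cube around $X_i$. Polynomial approximation in $H^m(J_i)$ gives
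$$g(X_i)^2\le C\sum_{j:T_j=0,\,X_j\in J_i}g(X_j)^2+C\delta^{2m-d}|g|_{H^m(J_i)}^2.$$
Each point belongs to $\lessapprox1$ of the cubes $J_i$, and $\delta^{2m-d}\lessapprox h^{2\nu}$. Summing proves (18).

### Step 4. Verification for (b)

For an interval $J$, put
$$[\psi]_J^2=\iint_{J\times J}\frac{|\psi(x)-\psi(x')|^2}{|x-x'|^{1+2m}}\,dx\,dx'.$$
Up to factors $n^{o(1)}$, the squared norm $\|g\|_f^2$ equals $h^{2\nu}(\|g\|_2^2+\|g'\|_2^2+[g']_{[0,1]}^2)$. Since $m<1/2$, a step function with values $c_J$ on intervals $J$ satisfies
$$[\psi]_{[0,1]}^2\le4\sum_Jc_J^2\int_J\int_{J^c}|x-x'|^{-1-2m}\,dx'\,dx\le C\sum_Jc_J^2|J|^{1-2m}.$$

Choose a maximal $h$-separated subset of the observations as knots. Let $g$ interpolate $y$ linearly between knots and be constant beyond the extreme knots. Consecutive knots are at most $\delta+2h\le b$ apart.

Every other observation $X_i$ is within $h$ of its nearest knot $X_j$. Its residual is at most $|y_i-y_j|+h|g'(X_i)|$, and each knot serves $\lessapprox1$ observations. Since $1<2\nu<2$, using this $g$ in (3) gives
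$$\|y\|_W^2\lessapprox\|y\|_\infty^2+\sum_{0<r_{ij}\le b}\min(1,h/r_{ij})^{2\nu}(y_i-y_j)^2,\tag{21}$$
where $r_{ij}=|X_i-X_j|$.

For every $B$ and every $r=2^lh\le2b$ with integer $l\ge0$, the number of pairs with $X_i\in B$ and $0<r_{ij}\le r$ is $\lessapprox n^2br=Nb\,r/h$. For $r>1/n$, this follows from the occupancy bound. For $r\le1/n$, count the intervals containing at least two observations in two staggered grids of length $2r$. Summing over $l$ gives, for $0\le s\le m$,
$$\sum_{X_i\in B,\ 0<r_{ij}\le b}\min(1,h/r_{ij})^{2\nu}r_{ij}^{2s}\lessapprox Nb\,h^{2s}.\tag{22}$$

The increments of $f_0$ are at most $r_{ij}^\beta$, and those of $\pi u$ are at most $C(r_{ij}^\alpha+(r_{ij}/b)^m)u_B$. Thus (21) and (22) prove (17). The supremum term in (21) is absorbed by (15) and the identity $b^{-1}=Nh^{2\sigma}$.

To construct $\mathcal I$, take a grid of intervals of length $h$. From each interval that contains both a treated observation and a control, select one treated observation $i$ and pair it with a control $j$. Each $B'$ contains $\gtrapprox(b/h)(nh)^2=Nb$ such intervals. Enclose the pair in an interval $J_i\subset[0,1]$ of length $5\delta$. This interval contains a control $j'$ with $|X_{j'}-X_j|\ge\delta$.

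We use the fractional Sobolev–Poincaré inequality (see [19]): if $\bar\psi$ is the mean of $\psi$ on $J$ and $1/p=1/2-m$, then $\|\psi-\bar\psi\|_{L^p(J)}\le C[\psi]_J$, with $C$ independent of $J$. Let $c_i$ be the mean of $g'$ on $J_i$. Hölder's inequality gives
$$|g(x)-g(x')-c_i(x-x')|\le C|x-x'|^\nu[g']_{J_i},\qquad x,x'\in J_i.$$
Apply this to $(X_{j'},X_j)$ to bound $c_i$, and then to $(X_i,X_j)$. Since $h\delta^{\nu-1}\le h^\nu$,
$$|g(X_i)|\le C\big(|g(X_j)|+|g(X_{j'})|+h^\nu[g']_{J_i}\big).$$
The intervals $J_i$ overlap $\lessapprox1$ times, so squaring and summing proves (18).

### Step 5. Verification for (c)

The minimization in (3) separates over cells. Call a cell *crowded* if it contains more than $D$ observations. The crowded cells that meet a given $B$ contain
$$\lessapprox(b/h)^d(nh^d)^{D+1}=Nb^d$$
observations in total.

For $k\le D$, fix $k$ distinct monomials of degree less than $m$. Their evaluation determinant at $k$ points is a nonzero polynomial in the normalized coordinates of those points. The set on which its modulus is at most $s$ has measure at most $Cs^c$. A union bound shows that, with probability tending to one, the determinant in every occupied uncrowded cell has modulus at least $n^{-C}$. Any vector $y$ can then be interpolated on all uncrowded cells at a total cost of at most $\|y\|_\infty^2$ in (3), provided $A'$ is large.

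On crowded cells, use the zero polynomial to obtain the first bound in (17). For the other two, use the Taylor polynomials of $f_h$ and $\pi_hu$. By (16), the residuals are $\lessapprox h^\beta$ and $\lessapprox h^\alpha u_B$. The normalized coefficients are $\lessapprox1$ and $\lessapprox u_B$, respectively. Consequently,
$$\|f_0\|_W^2\lessapprox Nh^{2\beta}+1,\qquad\|\pi u\|_W^2\lessapprox Nh^{2\alpha}\sum_Bb^du_B^2+\max_Bu_B^2.$$
Equations (14) and (15) now give (17).

Finally, fix small disjoint neighborhoods of $D$ unisolvent points in the unit cube, and rescale them to each cell. Call a cell *good* if it contains a treated observation and has a control in each neighborhood. Each $B'$ contains $\gtrapprox(b/h)^d(nh^d)^{D+1}=Nb^d$ good cells.

Let $\mathcal I$ contain one treated observation from each good cell. On a good cell, the supremum norm of a polynomial of degree less than $m$ is at most a constant times its largest absolute value at the controls. This proves (18) and completes the proof. ∎
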